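# Learning to Disclose Information under Convex Costs: A Sharp √2 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender observes a $d$-dimensional Gaussian state and repeatedly discloses information to receivers of unknown types. With a quadratic cost, the sender can learn the best linear signaling policy in polynomial time. We ask how closely an efficient sender can approach that policy when the cost is only convex, and show that the answer is a factor of exactly $\sqrt2$. For $G$-Lipschitz convex costs, we give an algorithm whose total cost over $T$ rounds exceeds that of the best linear plus noise policy, evaluated under twice the prior covariance, by at most $G\sqrt{2dT}$. For norm costs this is a $\sqrt2$-approximation. With an entropy cost on signaling, the excess falls to $\mathcal O(\log T)$. Every smaller factor is NP-hard to attain and requires exponentially many oracle queries, even for a learner that uses nonlinear policies. Finally, we show that signal noise can always be replaced by a random orthogonal projection at a cost of $\mathcal O(G)$, independently of the dimension.

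## I. INTRODUCTION

An information provider often cares about more than a mean squared error. Consider a platform that releases demand forecasts to suppliers, who then decide how much to stock in each region. The platform may be judged by its worst regional shortage, or it may pay more for a shortage than for a surplus. Such costs are convex but not quadratic. Moreover, the platform must decide what to release before it knows how the next supplier will react.

Bayesian persuasion [1] models this situation as a game in which a *sender* commits to a signaling policy and a *receiver* acts on the resulting posterior. With a Gaussian prior and quadratic costs, linear policies are optimal and can be computed by semidefinite programming [2], [3]. Extensions of the model include costly signals [4], almost-Bayesian receivers [5], and general multidimensional preferences [6]. For finitely many states, learning against unknown receivers is computationally hard in general [7], and recent work on that setting treats repeated tasks [8] and privately informed receivers [9].

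The work closest to ours is that of Velicheti, Bastopcu, Etesami, and Başar [10], who introduce the online Gaussian problem and give efficient no-regret algorithms for quadratic costs. For general convex costs, they identify noiseless linear policies with projection matrices and relax these to the set $\{W: I\succeq W\succeq O\}$. Their $\mathcal O(\sqrt T)$ analysis controls the relaxed cost. When an iterate is not a projection, however, the relaxed cost is not the cost that the sender pays (see Example 1). For the offline problem, they round by a lottery whose error grows with the dimension. They leave open both this problem and the role of noise.

This leads to our question: *how closely can a polynomial-time sender with a convex cost compete with the best linear policy?* Our answer has three parts.

- The policies $y=W\omega+(I-W)\xi$, with Gaussian noise $\xi$, make the problem convex up to a dilation of the state by $\sqrt2$. This yields an efficient online algorithm, with or without entropy costs (Theorem 1).
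- The noise can be removed at a dimension-free cost of $\mathcal O(G)$ per round, while the costs themselves range over a scale of $G\sqrt d$ (Theorem 2).
- No efficient learner attains a factor below $\sqrt2$, whichever policies it uses. This holds for explicit costs unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and unconditionally for costs given by an oracle (Theorems 3 and 4). In particular, ordinary no-regret learning is intractable.

Several ideas come from elsewhere. Our benchmark combines approximate regret [11] with a handicap of the kind used in selfish routing [12]. The online update is regularized dual averaging [13]. The NP-hardness proof starts from a theorem of Guruswami and Lee [14], and the oracle bound hides a random solution as in [15]. Random projections are known to act approximately like shrinkage [16], and like shrinkage with added noise [17]. The distributional result of [17] holds with high probability, under conditions on the spectrum and the aspect ratio, with relative error about $d^{-1/4}$. Theorem 2 concerns expectations and uses a different random subspace, for which we obtain relative error $\mathcal O(d^{-1/2})$ with no such conditions.

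*Notations:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, and $a_+=\max\{a,0\}$. Let $\mathscr W=\{W: I\succeq W\succeq O\}$ and $\mathrm{sym}(A)=(A+A^\top)/2$. The vectors $g,g',\xi$ are independent standard Gaussians. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. System Model and Problem Formulation

After a linear change of coordinates, we may take the prior to be $\mathcal N(0,I_d)$. A receiver has a quadratic cost, so its best response to a signal $y$ is $u=-\Lambda m$. Here $m=\mathbb E[\omega|y]$, and the matrix $\Lambda$ is the receiver's type. The sender's cost $v_s(\omega,u)$ is jointly convex. With the estimation error $e=\omega-m$, the cost against type $\Lambda_t$ is the convex function
$$f_t(m,e)=v_s(m+e,-\Lambda_t m).$$
We assume that $f_t$ is $G$-Lipschitz on $\mathbb R^{2d}$. Every such function $f$ arises in this way, by taking $\Lambda=-I$ and $v_s(\omega,u)=f(u,\omega-u)$. Since $\mathbb E\|m\|^2+\mathbb E\|e\|^2=d$, the expected cost of any policy is within $G\sqrt d$ of $f_t(0)$.

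An adversary fixes the types in advance. Each round $t$ has three steps:

- The sender announces a policy $\eta_t$, which it may have drawn at random.
- A fresh state is drawn, and the receiver best responds to the signal.
- The sender pays its cost and may then query values and subgradients of $f_t$.

A learner is *efficient* if it runs in polynomial time and the pair $(\omega,m)$ induced by each of its policies can be sampled in polynomial time. In describing our algorithms, we ignore numerical rounding.

As in [10], we allow a signaling cost $\beta c(\eta)$ with $\beta\ge0$. We take $c(\eta)=h(\omega)-h(e)$, where $h$ is differential entropy, and omit the term when $\beta=0$. For $\kappa\geq1$, define
$$J_t^\kappa(\eta)=\mathbb E f_t(\kappa m,\kappa e)+\beta c(\eta).$$
The sender pays $J_t^1$. The quantity $J_t^\kappa$ is what the rescaled policy would cost if the prior covariance were multiplied by $\kappa^2$.

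Let $\mathcal L$ be the class of policies $y=L\omega+L'\xi$. It contains the noiseless benchmark class of [10]. The *$\kappa$-regret* is
$$R_T^\kappa=\sum_{t=1}^T\mathbb E J_t^1(\eta_t)-\inf_{\eta\in\mathcal L}\sum_{t=1}^TJ_t^\kappa(\eta).$$
Ordinary regret is the case $\kappa=1$. If $\beta=0$ and the $f_t$ are norms, then $J_t^\kappa=\kappa J_t^1$, so $\kappa$ is an approximation ratio.

Under a policy in $\mathcal L$, the vectors $m$ and $e$ are independent Gaussians with covariances $\Sigma$ and $I-\Sigma$, for some $\Sigma\in\mathscr W$. Noiseless policies correspond to projections $\Sigma$. The relaxation in [10] assigns to $W\in\mathscr W$ the value $\mathbb Ef_t(W\omega,(I-W)\omega)$. The following example shows why we need a different one.

**Example 1.** Let $d=1$, $\beta=0$, and $v_s=|\omega-u|$, and let the supplier overreact by choosing $u=10m$. In units of $\sqrt{2/\pi}$, a policy in $\mathcal L$ costs $\sqrt{1+80\Sigma}$, so the best one is silence, at cost $1$. The relaxed cost is $|1-10W|$, which vanishes at $W=0.1$. Implementing this point by noise costs $3$. Implementing it by a lottery between silence and full disclosure costs $1.8$.

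### A. A Convex Parametrization of the Static Game

For $W\in\mathscr W$, let $\eta_W$ be the policy
$$y=W\omega+(I-W)\xi.$$
The covariance of $y$ is $M=W^2+(I-W)^2$, so $m=WM^{-1}y$ and
$$\Sigma(W)=W^2M^{-1},\qquad I-\Sigma(W)=(I-W)^2M^{-1}.\tag{1}$$
The map $w\mapsto w^2/(w^2+(1-w)^2)$ is a bijection of $[0,1]$. Hence every policy in $\mathcal L$ induces the same law of $(m,e)$ as some $\eta_W$. Put $H(W)=c(\eta_W)$ and
$$\Phi_t(W)=\mathbb E f_t\big(\sqrt2\,Wg,\ \sqrt2\,(I-W)g'\big).$$
The two arguments are now driven by *independent* Gaussians.

**Lemma 1.** *The function $\Phi_t$ is convex, and for every $W\in\mathscr W$,*
$$J_t^1(\eta_W)\le\Phi_t(W)+\beta H(W)\le J_t^{\sqrt2}(\eta_W).$$

*Proof:* The argument of $f_t$ is affine in $W$, which gives convexity. Since $I\succeq M\succeq I/2$ and $M$ commutes with $W$, (1) gives
$$\Sigma\preceq2W^2\preceq2\Sigma,\qquad I-\Sigma\preceq2(I-W)^2\preceq2(I-\Sigma),$$
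where $\Sigma=\Sigma(W)$. The three expectations of $f_t$ are therefore taken under centered Gaussians with increasing covariances. Increasing the covariance amounts to adding an independent centered Gaussian. By Jensen's inequality, this cannot decrease the expectation of a convex function. ∎

### B. Entropy Cost

The same parametrization keeps the signaling cost convex.

**Lemma 2.** *The function $H$ is $1$-strongly convex on $\mathscr W$ with respect to the Frobenius norm, with $H(W)=+\infty$ when $I-W$ is singular.*

*Proof:* By (1), $H(W)=-\frac12\log\det(I-\Sigma(W))=\mathrm{Tr}\,\phi(W)$, where
$$\phi(w)=\tfrac12\log\big(w^2+(1-w)^2\big)-\log(1-w).$$
Differentiating twice gives
$$\phi''(w)=\frac{4w(1-w)}{(w^2+(1-w)^2)^2}+\frac1{(1-w)^2}\ge1.$$
The trace of a convex function of a symmetric matrix is convex. Applying this fact to $\phi(w)-w^2/2$ proves the claim. ∎

## III. Online Persuasion with Convex Costs

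By Lemma 1, ordinary regret for the convex losses $\Phi_t+\beta H$ bounds the sender's $\sqrt2$-regret. Algorithm 1 minimizes these losses using sampled subgradients.

> **Algorithm 1: Dual Averaging for Persuasion with Convex Costs**
>
> **Input:** $T$, $\beta$, and $\lambda\ge0$ with $\lambda+\beta>0$. **For** $t=1,\dots,T$:
>
> 1. **Compute** the minimizer $W_t$ over $\mathscr W$ of
> $$\Psi_t(W)=\sum_{j<t}\langle X_j,W\rangle+t\beta H(W)+\frac\lambda2\|W-I/2\|_F^2.$$
> 2. **Play** $\eta_{W_t}$.
> 3. **Sample** $g,g'$, query $(\theta,\theta')\in\partial f_t(\sqrt2W_tg,\sqrt2(I-W_t)g')$, and form $X=\sqrt2\,\mathrm{sym}(\theta g^\top-\theta'g'^\top)$.
> 4. **Set** $X_t$ to the average of $d$ independent copies of $X$.

The last two terms of $\Psi_t$ depend only on the eigenvalues of $W$. Step 1 therefore reduces to diagonalizing $\sum_{j<t}X_j$ and solving $d$ scalar convex problems, so the algorithm is efficient.

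**Theorem 1.** *For every $\beta\ge0$, Algorithm 1 with $\lambda=G\sqrt{32T/d}$ satisfies*
$$R_T^{\sqrt2}\le G\sqrt{2dT}.$$
*For $\beta>0$ and $\lambda=0$, it satisfies $R_T^{\sqrt2}\le4G^2(1+\log T)/\beta$.*

*Proof:* Condition on the past. The subgradient inequality for $f_t$ shows that $\mathbb EX\in\partial\Phi_t(W_t)$. For symmetric $U$ with $\|U\|_F=1$,
$$\mathbb E\langle X,U\rangle\le\sqrt2\,G\big(\mathbb E\|Ug\|^2+\mathbb E\|Ug'\|^2\big)^{1/2}=2G,$$
so $\|\mathbb EX\|_F\le2G$. Also, $\mathbb E\|X\|_F^2\le2G^2\,\mathbb E(\|g\|^2+\|g'\|^2)=4G^2d$. Averaging $d$ copies gives $\mathbb E\|X_t\|_F^2\le8G^2$.

Let $\Psi_t^+=\Psi_t+\langle X_t,\cdot\rangle$ and $\Psi_0^+(W)=\frac\lambda2\|W-I/2\|_F^2$. Then $\Psi_t=\Psi_{t-1}^++\beta H$. By Lemma 2, $\Psi_t$ is $(\lambda+\beta t)$-strongly convex, and therefore
$$\begin{aligned}\min\Psi_t^+&\ge\Psi_t(W_t)+\langle X_t,W_t\rangle-\frac{\|X_t\|_F^2}{2(\lambda+\beta t)}\\&\ge\min\Psi_{t-1}^++\beta H(W_t)+\langle X_t,W_t\rangle-\frac{\|X_t\|_F^2}{2(\lambda+\beta t)}.\end{aligned}$$
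Sum over $t$, and bound $\min\Psi_T^+$ by $\Psi_T^+(W)$ for a fixed $W\in\mathscr W$ of finite cost. Taking expectations and using $\|W-I/2\|_F^2\le d/4$, we obtain
$$\sum_{t=1}^T\mathbb E\big[\Phi_t(W_t)+\beta H(W_t)-\Phi_t(W)-\beta H(W)\big]\le\frac{\lambda d}8+\sum_{t=1}^T\frac{4G^2}{\lambda+\beta t}.$$
By Lemma 1, the right side bounds $R_T^{\sqrt2}$. The two choices of $\lambda$ give the two claims. ∎

For the offline problem, run the algorithm on one fixed cost and let $\bar W$ be the average iterate. Convexity then gives $\mathbb EJ^1(\eta_{\bar W})\le\inf_{\mathcal L}J^{\sqrt2}+G\sqrt{2d/T}$.

## IV. Persuasion without Noise

From now on, $\beta=0$. Algorithm 1 adds noise to the signal, whereas the convex problem in [10] is posed over projections. In this section we show that the difference costs only $\mathcal O(G)$. Convexity is not needed.

**Theorem 2.** *For every $d$ and every $\Sigma\in\mathscr W$, there is a random orthogonal projection $P$, independent of $\omega$, such that every $G$-Lipschitz $f:\mathbb R^{2d}\to\mathbb R$ satisfies*
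$$\Big|\mathbb Ef\big(P\omega,(I-P)\omega\big)-\mathbb Ef\big(\Sigma^{1/2}g,(I-\Sigma)^{1/2}g'\big)\Big|\le CG.$$
*Given $\Sigma$, such a $P$ can be sampled in expected polynomial time.*

The idea is to choose $P$ so that the law of $(m,e)$ is exactly a mixture of Gaussians conditioned on the single constraint $\langle m,e\rangle=0$.

Suppose that $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $0<\sigma_i<1$. Fix an integer $2\le k\le n-2$, and let $D=\Sigma^{1/2}(I-\Sigma)^{-1/2}$. Draw a $k$-dimensional subspace $\mathcal E$, together with vectors $z\in\mathcal E$ and $z'\in\mathcal E^\perp$, from the probability measure proportional to
$$\exp\big(-\tfrac12\|Dz\|^2-\tfrac12\|D^{-1}z'\|^2\big)\,d\mathcal E\,dz\,dz'.\tag{2}$$
Here $d\mathcal E$ is the uniform measure on subspaces, and $dz,dz'$ are the Lebesgue measures on $\mathcal E,\mathcal E^\perp$. Let $P$ be the orthogonal projection onto $D\mathcal E$.

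To describe the outcome, define the diagonal matrices
$$A_x=\big(I+\exp(x)D^{-2}\big)^{-1},\qquad B_x=\big(I+\exp(x)D^2\big)^{-1},$$
so that $A_0=\Sigma$ and $B_0=I-\Sigma$. Let $x,x'$ be real random variables, independent of each other and of $g,g'$, with densities
$$\pi(x)\propto\exp\Big(\frac{(n-k-1)x}2\Big)\sqrt{\det A_x},\qquad\pi'(x')\propto\exp\Big(\frac{(k-1)x'}2\Big)\sqrt{\det B_{x'}}.$$
Both expressions decay exponentially at $\pm\infty$, so they can be normalized. Set
$$\tilde m=A_x^{1/2}g,\quad e_0=B_{x'}^{1/2}g',\quad V=\tilde m^\top B_{x'}\tilde m,\quad\tilde e=e_0-\frac{\langle\tilde m,e_0\rangle}VB_{x'}\tilde m.$$

**Lemma 3.** *The pairs $(P\omega,(I-P)\omega)$ and $(Dz,D^{-1}z')$ have the same law. It is the law of $(\tilde m,\tilde e)$ after the underlying probability measure is reweighted in proportion to $V^{-1/2}$.*

*Proof:* We have $(D\mathcal E)^\perp=D^{-1}\mathcal E^\perp$. By (2), given $\mathcal E$, the vectors $m=Dz$ and $e=D^{-1}z'$ are independent standard Gaussians on these two subspaces. This proves the first claim.

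On the set $\{\langle z,z'\rangle=0\}$, let $\nu$ be the measure $\|z\|^{-1}dz\,d_{z^\perp}z'$. Here $z$ ranges over $\mathbb R^n$, and $d_{z^\perp}$ is Lebesgue measure on the hyperplane $z^\perp$. Equivalently, $\nu$ is the limit as $\epsilon\downarrow0$ of $(2\epsilon)^{-1}$ times Lebesgue measure on $\{|\langle z,z'\rangle|\le\epsilon\}$. The map $(z,z')\mapsto(Dz,D^{-1}z')$ preserves both volume and $\langle z,z'\rangle$, so it preserves $\nu$.

Write $r=\|z\|$ and $r'=\|z'\|$. Under both $\nu$ and $d\mathcal E\,dz\,dz'$, the directions of $z,z'$ form a uniform orthonormal pair. The radial densities are proportional to $r^{n-2}r'^{\,n-2}$ and to $r^{k-1}r'^{\,n-k-1}$, respectively. Hence the law of $(m,e)$ is proportional to
$$\frac{\exp(-\|m\|^2/2)}{\|D^{-1}m\|^{n-k-1}}\cdot\frac{\exp(-\|e\|^2/2)}{\|De\|^{k-1}}\;\nu(dm,de).$$
For $j>0$, the function $r^{-j}$ is a constant multiple of $\int_{\mathbb R}\exp\big(jx/2-\exp(x)r^2/2\big)dx$. The two fractions are therefore proportional to the densities of the mixtures $\int\mathcal N(0,A_x)\pi(x)dx$ and $\int\mathcal N(0,B_{x'})\pi'(x')dx'$.

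Finally, fix $x,x',m$. Restrict the density of $\mathcal N(0,B_{x'})$ to $m^\perp$ and divide it by $\|m\|$. The total mass is the density of $\langle m,e_0\rangle$ at zero, namely $(2\pi\, m^\top B_{x'}m)^{-1/2}$. After normalization, we obtain the conditional law of $e_0$ given $\langle m,e_0\rangle=0$, which is the law of $\tilde e$. ∎

Put $s_i=\sigma_i(1-\sigma_i)$ and $s=\sum_is_i$. The next lemma shows that the mixing variables have size about $s^{-1/2}$. Its proof is in Appendix A.

**Lemma 4.** *If $s\ge44$ and $k=\lfloor\mathrm{Tr}\,\Sigma\rfloor$, then $2\le k\le n-2$, and*
$$\mathbb E\exp(|x|)\le C,\qquad\mathbb E\big[x^2\exp(|x|)\big]\le C/s.$$
*The same bounds hold for $x'$. Both variables can be sampled by rejection in $\mathcal O(1)$ expected trials.*

*Proof of Theorem 2:* Diagonalize $\Sigma$, and let $P$ agree with $\Sigma$ on the eigenspaces of $0$ and $1$. Averaging $f$ over these coordinates preserves its Lipschitz constant. We may thus work in the remaining $n\le d$ coordinates, where $0<\sigma_i<1$. Let $Z=(\Sigma^{1/2}g,(I-\Sigma)^{1/2}g')$.

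If $s<44$, round each $\sigma_i$ to the nearer of $0$ and $1$. For $\sigma\le1/2$,
$$\sigma+(1-\sqrt{1-\sigma})^2\le\sigma+\sigma^2\le3\sigma(1-\sigma),$$
and the case $\sigma>1/2$ is symmetric. Thus $\mathbb E\|(Pg,(I-P)g')-Z\|^2\le3s<132$. Since $(Pg,(I-P)g')$ has the law of $(P\omega,(I-P)\omega)$, this case is done. For $s\ge44$, we use the construction above with $k=\lfloor\mathrm{Tr}\,\Sigma\rfloor$.

*Step 1: the displacement is bounded.* The entries of $A_x$ are $a_i(x)=\sigma_i/(\sigma_i+\exp(x)(1-\sigma_i))$. They satisfy $a_i'=-a_i(1-a_i)$, and
$$\frac{a_i(x)}{\sigma_i}\ \text{ and }\ \frac{a_i(x)(1-a_i(x))}{s_i}\ \text{ lie in }\big[\exp(-|x|),\exp(|x|)\big].\tag{3}$$
The entries of $B_x$ satisfy the same relations with $1-\sigma_i$ in place of $\sigma_i$. The squared derivative of $\sqrt{a_i}$ is $a_i(1-a_i)^2/4\le s_i\exp(|x|)/4$. Lemma 4 therefore gives
$$\mathbb E\|\tilde m-\Sigma^{1/2}g\|^2\le\frac s4\,\mathbb E\big[x^2\exp(|x|)\big]\le C.$$
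In the same way, $\mathbb E\|e_0-(I-\Sigma)^{1/2}g'\|^2\le C$. Given $x,x',g$, the second moment of $\tilde e-e_0$ is $\|B_{x'}\tilde m\|^2/V$, which is at most $1$ because $B_{x'}\preceq I$. Hence $\mathbb E\|(\tilde m,\tilde e)-Z\|^2\le C$.

The Gaussian Poincaré inequality [18] states that a $G$-Lipschitz function of a standard Gaussian has variance at most $G^2$. Applying it to $f(Z)$, we conclude that
$$\mathbb E\big(f(\tilde m,\tilde e)-\mathbb Ef(Z)\big)^2\le CG^2.\tag{4}$$

*Step 2: the reweighting is mild.* Let $V_0=\sum_is_ig_i^2$. By (3), $|\log(V/V_0)|\le|x|+|x'|$. Since $4s_i\le1$, Bernoulli's inequality gives $1+2ts_i\ge(1+t/2)^{4s_i}$ for $t\geq0$. Therefore
$$\mathbb EV_0^{-1}=\int_0^\infty\prod_i(1+2ts_i)^{-1/2}dt\le\int_0^\infty(1+t/2)^{-2s}dt=\frac2{2s-1}.$$
By independence and Lemma 4, $\mathbb EV\le Cs$ and $\mathbb EV^{-1}\le C/s$. Put $K=(s/V)^{1/2}$. Since $V\le2\mathbb EV$ with probability at least $1/2$,
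$$\mathbb E\min\{K,1\}\ge1/C,\qquad\mathbb EK^2\le C.\tag{5}$$
By Lemma 3, the difference in the theorem equals
$$\frac{\big|\mathbb E\big[K\,(f(\tilde m,\tilde e)-\mathbb Ef(Z))\big]\big|}{\mathbb EK}.$$
This is at most $CG$ by Cauchy–Schwarz, (4), and (5).

*Step 3: sampling.* Draw $(x,x',g,g')$ and accept it with probability $\min\{1,K/\sqrt d\}$. By (5), this takes $\mathcal O(\sqrt d)$ expected trials. Set $z=D^{-1}\tilde m$ and $z'=D\tilde e$. Then draw $\mathcal E$ uniformly among the $k$-dimensional subspaces that contain $z$ and are orthogonal to $z'$. By the rotation invariance of $d\mathcal E\,dz\,dz'$, this is the conditional law of $\mathcal E$ under (2).

Truncating the weight at $\sqrt d$ changes the law of $P$ by at most $\mathbb E(K-\sqrt d)_+/\mathbb EK\le C/\sqrt d$ in total variation. Every projection has expected cost within $G\sqrt d$ of $f(0)$, so the additional error is at most $CG$. ∎

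In particular, the best projection costs at most $CG$ more than the best policy in $\mathcal L$. Applying Theorem 2 to $\Sigma(W_t)$ in each round of Algorithm 1 gives the following.

**Corollary 1.** *An efficient learner that plays only noiseless linear policies attains $R_T^{\sqrt2}\le G\sqrt{2dT}+CGT$.*

Relative to the cost scale $G\sqrt d$, the excess per round is $\mathcal O(T^{-1/2}+d^{-1/2})$. The lower bounds below tolerate much larger additive terms than $CGT$, so the factor $\sqrt2$ is optimal in Corollary 1 as well.

## V. Optimality of the Factor √2

Both lower bounds use the fact that no policy can make the revealed and hidden parts of the state both small. The following lemma is proved in Appendix B.

**Lemma 5.** *Every signaling policy, linear or not, satisfies*
$$\mathbb E\max\{\|m\|,\|e\|\}\ge(\sqrt d-1)/\sqrt2.$$

### A. Explicit Costs

We use the two-color case of the main theorem of Guruswami and Lee [14]. For every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a $2q$-uniform hypergraph on $n$ vertices:

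- (Yes) There is a red/blue coloring in which every hyperedge has at least $q-1$ vertices of each color.
- (No) Every set of at least $\gamma n$ vertices contains a hyperedge.

**Theorem 3.** *For every $\epsilon>0$, given an explicit norm $f$ with polynomial-time values and subgradients, it is NP-hard to distinguish these cases:*

1. *Revealing some subset of the coordinates costs at most $1+\epsilon$.*
2. *Every signaling policy costs at least $\sqrt2-\epsilon$.*

*Further, fix $\kappa\in[1,\sqrt2)$, $\delta\in(0,1/2)$, and a polynomial $p$ in the instance size. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner guarantees*
$$R_T^\kappa\le G\big(p\,T^{1-\delta}+d^{1/2-\delta}\,T\big),\tag{6}$$
*even against a single receiver whose type is known.*

*Proof:* Given a hypergraph, let $\ell=n^{\lceil1/\delta\rceil}$ and $d=n\ell$. Split each $v\in\mathbb R^d$ into blocks $v_1,\dots,v_n\in\mathbb R^\ell$. With $S$ ranging over hyperedges, define
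$$N(v)=\frac1{\sqrt\ell}\max\Big\{\max_i\|v_i\|,\ \max_S\frac1{q+1}\sum_{i\in S}\|v_i\|\Big\},$$
and let $f(m,e)=\max\{N(m),N(e)\}$. This norm is $G$-Lipschitz with $G=2/\sqrt\ell\le2d^{-1/2+\delta/2}$.

In the Yes case, reveal the red blocks. Each hyperedge has at most $q+1$ vertices of either color, so $f(m,e)\le\max_i\|\omega_i\|/\sqrt\ell$. Each $\|\omega_i\|$ has mean at most $\sqrt\ell$ and is $1$-sub-Gaussian about its mean [18]. The expected cost is therefore at most $1+\sqrt{2\log(n)/\ell}$.

In the No case, let $\tau=(q+1)/(2q)$. For any $v$, the set $\{i:\|v_i\|>\tau\sqrt\ell\,N(v)\}$ contains no hyperedge, by the definition of $N$. It thus has fewer than $\gamma n$ elements. Every block has norm at most $\sqrt\ell\,N(v)$, and so
$$\|v\|^2\le d(\tau^2+\gamma)N(v)^2.$$
By Lemma 5, every policy costs at least $(1-d^{-1/2})/\sqrt{2(\tau^2+\gamma)}$. Choosing $q$ large and $\gamma$ small gives the stated gap for all large $n$.

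For the last claim, choose $\epsilon$ with $\kappa(1+\epsilon)+3\epsilon<\sqrt2$, and run a learner satisfying (6) with $f_t=f$. For large $n$ and a polynomially large $T$, we have $R_T^\kappa\le\epsilon T$. The average realized cost then has expectation at most $\kappa(1+\epsilon)+\epsilon$ in the Yes case, and at least $\sqrt2-\epsilon$ in the No case. Its second moment is at most $G^2d=4n$. By Chebyshev's inequality, $\mathcal O(n/\epsilon^2)$ independent runs distinguish the two cases with bounded error. ∎

### B. Costs Given by an Oracle

When the learner knows the cost only through queries, no complexity assumption is needed.

**Theorem 4.** *For every $\kappa\in[1,\sqrt2)$, there is $\alpha>0$ such that the following holds for all large even $d$. Suppose that a learner observes its realized costs and makes at most $Q$ value and subgradient queries, where $Q+T\le\exp(\alpha d)$. Then there are a $1$-Lipschitz norm $f$ and an oracle for it such that, with $f_t=f$ in every round,*
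$$R_T^\kappa\ge\alpha\sqrt d\,T.$$

*Proof:* Choose $\epsilon\in(0,1/2)$ so that $r=\sqrt{1/2+\epsilon}$ satisfies $\kappa r<1$. Let $\mathcal E$ be a uniformly random subspace of dimension $d/2$, with projection $P_{\mathcal E}$. Define
$$N_{\mathcal E}(v)=\max\{\langle\theta,v\rangle:\|\theta\|\le1,\ \|P_{\mathcal E}\theta\|\le r\},$$
$$f_{\mathcal E}(m,e)=\max\{N_{\mathcal E}(m),N_{\mathcal E^\perp}(e)\},\qquad f_0(m,e)=\max\{\|m\|,\|e\|\}.$$
Under the policy $y=P_{\mathcal E}\omega$, we have $f_{\mathcal E}\le rf_0$. The lengths $\|m\|$ and $\|e\|$ are then i.i.d., with mean at most $\sqrt{d/2}$ and variance at most $1$. Using $2\max\{a,b\}=a+b+|a-b|$, this policy costs at most $r(\sqrt d+1)/\sqrt2$.

Call $(m,e)$ *typical* if $\|P_{\mathcal E}m\|\le r\|m\|$ and $\|P_{\mathcal E^\perp}e\|\le r\|e\|$. At a typical point, $f_{\mathcal E}=f_0$. The two norms also share a subgradient that does not depend on $\mathcal E$. It is $0$ at the origin; elsewhere it is $(m/\|m\|,0)$ if $\|m\|\ge\|e\|$, and $(0,e/\|e\|)$ if not. Let the oracle return this subgradient at typical points.

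For a fixed unit vector $v$, the variable $\|P_{\mathcal E}v\|^2$ has the law of $Y/(Y+Y')$, where $Y,Y'$ are independent $\chi^2_{d/2}$ variables. A Chernoff bound for $(1/2-\epsilon)Y-(1/2+\epsilon)Y'$ gives
$$\mathbb P(\|P_{\mathcal E}v\|>r)\le(1-4\epsilon^2)^{d/4}\le\exp(-\epsilon^2d).$$

Run the learner against $f_0$. Its queries and its realized pairs $(m_t,e_t)$ are independent of $\mathcal E$. Given this run, all of them are typical with probability at least $1-2(Q+T)\exp(-\epsilon^2d)$. On that event, the run against $f_{\mathcal E}$ with the same randomness is identical. Costs are nonnegative, so Lemma 5 gives
$$\frac{\mathbb E_{\mathcal E}R_T^\kappa}T\ge\big(1-2(Q+T)\exp(-\epsilon^2d)\big)\frac{\sqrt d-1}{\sqrt2}-\kappa r\,\frac{\sqrt d+1}{\sqrt2}.$$
Since $\kappa r<1$, the right side is at least $\alpha\sqrt d$ for small $\alpha$ and large $d$. Some $\mathcal E$ gives at least the average regret. ∎

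## VI. Numerical Examples

We illustrate the results on two instances that can be evaluated in closed form.

In Example 1, $\Phi(w)$ is proportional to $\sqrt{81w^2+(1-w)^2}$ and is minimized at $w=1/82$. This gives $\Sigma=1/6562$ and a cost of $\sqrt{6642/6562}\approx1.006$. The best linear policy costs $1$, while the two implementations of the earlier relaxation cost $3$ and $1.8$.

Next, consider the $1$-Lipschitz convex cost
$$f(m,e)=\frac1{\sqrt d}\sum_{i=1}^d\big(\max\{|m_i|,|e_i|\}-1\big)_+.$$
Every coordinate projection costs $\sqrt d\,\mathbb E(|g_1|-1)_+>0.166\sqrt d$. The noisy policy with $\Sigma=I/2$ costs at most $2\sqrt d\,\mathbb E(|g_1|/\sqrt2-1)_+<0.101\sqrt d$. The case $d=1$ shows that noise can strictly help, so the order $G$ in Theorem 2 cannot be improved.

For large $d$, take a diagonal $\Sigma$ close to $I/2$ with distinct entries. Any lottery over projections in its eigenbasis, which is the form of rounding used in [10], loses at least $0.06\sqrt d$. The projection of Theorem 2 loses only a constant.

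## VII. Conclusion and Discussion

We have determined how closely an efficient sender with a convex cost can compete with the best linear policy. Doubling the benchmark's prior covariance suffices, and no smaller multiple does. The obstacle is computational, since it remains when the receiver is known. Noise makes the convex parametrization possible, but it can be removed afterwards at a cost that does not grow with the dimension.

Our lower bounds allow the learner to use any policy, while our upper bounds compare it with linear plus noise policies. The best factor that can be attained efficiently against the optimal nonlinear policy remains open. So does the case of bandit feedback, where the sender cannot query $f_t$ to estimate subgradients of $\Phi_t$.

## Appendix A

**Proof of Lemma 4:** Both $\mathrm{Tr}\,\Sigma$ and $n-\mathrm{Tr}\,\Sigma$ are at least $s$, which gives the bounds on $k$.

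Let $\psi$ be the log-density of $x$ or of $x'$. Its derivative at zero is $(\mathrm{Tr}\,\Sigma-k-1)/2$ in the first case and $(k-1-\mathrm{Tr}\,\Sigma)/2$ in the second. Thus $|\psi'(0)|\le1$. In the first case $\psi''=-\frac12\sum_ia_i(1-a_i)$, and the second case is the same with the entries of $B_x$. By (3),
$$-\tfrac s2\exp(|x|)\le\psi''(x)\le-\tfrac s2\exp(-|x|).$$
The concave function $\psi(x)-\psi(0)-\psi'(0)x$ is therefore at most $-sx^2/11$ on $[-1,1]$, because $4\exp(1)<11$. By concavity, it is at most $-s|x|/11$ outside this interval. Hence
$$\exp\big(\psi(x)-\psi(0)\big)\le\exp\Big(|x|-\frac s{11}\min\{x^2,|x|\}\Big).\tag{7}$$
For $|x|\le s^{-1/2}$, the lower bound on $\psi''$ gives $\psi(x)-\psi(0)\ge-2$. Since the density integrates to one, $\exp(\psi(0))\le4\sqrt s$. For $j\in\{0,2\}$ and $s\ge44$, it follows that
$$\mathbb E\big[|x|^j\exp(|x|)\big]\le C\sqrt s\Big(\int_0^1x^j\exp(-sx^2/11)\,dx+\int_1^\infty x^j\exp(-sx/22)\,dx\Big)\le Cs^{-j/2}.$$
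Both sides of (7) have integrals of order $s^{-1/2}$. The right side, which is piecewise Gaussian and exponential, is thus a rejection envelope whose acceptance probability is bounded below by a constant. ∎

## Appendix B

**Proof of Lemma 5:** Let $a,b,\rho$ be the lengths of $m,e,\omega$ divided by $\sqrt d$, and let $\zeta=\langle m,e\rangle/d$. Then $b^2=\rho^2-a^2-2\zeta$ and $\mathbb E[\zeta|y]=0$. The triangle inequality $b\le a+\rho$ gives
$$b^2-a^2\le(b-a)_+(2a+\rho)\le(1+2a)(b-a)_++\rho(\rho-1)_+.$$
Also, $\rho^2-\rho(\rho-1)_+=\min\{\rho^2,\rho\}\ge1-(1-\rho^2)_+$. Combining these relations,
$$\max\{a,b\}=a+(b-a)_+\ge\frac{1+a-2\zeta}{1+2a}-(1-\rho^2)_+.$$
If $a\le1/\sqrt2$, then $(1+a)/(1+2a)\ge1/\sqrt2$. If $a>1/\sqrt2$, then $\max\{a,b\}>1/\sqrt2$ directly. In both cases,
$$\max\{a,b\}\ge\frac1{\sqrt2}-(1-\rho^2)_+-\frac{2\zeta}{1+2a}\mathbf 1\{a\le1/\sqrt2\}.$$
The last term has mean zero, because $a$ is a function of $y$. Since $\rho^2$ has mean $1$ and variance $2/d$,
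$$\mathbb E(1-\rho^2)_+=\tfrac12\mathbb E|1-\rho^2|\le1/\sqrt{2d}.$$
Taking expectations and multiplying by $\sqrt d$ proves the lemma. ∎
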